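# The Approximation Threshold of Linear Feedback for Vector Log-Growth Control with Gaussian Actuation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the top Lyapunov exponent of a linear plant, with independent multiplicative noise on each actuator, can be minimized over linear state-feedback gains in polynomial time. The numbers of states and actuators are part of the input. For Gaussian actuator gains of mean one and any fixed positive rational variance, the answer is the constant $\kappa_0=\frac12(\gamma_{\rm E}+\log2)$, about $0.916$ bit per step, where $\gamma_{\rm E}$ is Euler's constant. For every $\eta>0$, mean-square design yields in polynomial time a gain within $\kappa_0+\eta$ of every causal controller, whereas finding a gain within $\kappa_0-\eta$ of the best gain is NP-hard. Thus, unless P = NP, no efficient deterministic method has a better worst-case guarantee than mean-square design. The same constant is the supremum of the advantage of nonlinear over linear feedback. We obtain the corresponding exact thresholds for every moment of order $\theta\in(0,2)$. The hardness result holds for every fixed symmetric log-concave channel, including compactly supported ones.

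## 1. Introduction

### 1.1. The problem and the core difficulty

Let a plant with $d$ states be driven by $d_u$ unreliable actuators,

$$X_{t+1}=A\bigl(X_t+G\,\mathrm{diag}(B_t)\,U_t\bigr),\qquad t\ge0. \tag{1.1}$$

The matrices $A$ and $G$ are known, and the entries of the vectors $B_t$ are independent and identically distributed (i.i.d.). Under $U_t=KX_t$, the almost-sure growth rate of the state is the top Lyapunov exponent $J(K)$ of the matrices $A(I+G\,\mathrm{diag}(B_t)K)$. *Log-growth control* is the problem of minimizing $J$.

For one state and one actuator, the optimal value is given by the control capacity of Ranade and Sahai [22], and linear feedback attains it. Pan, Shen, Zhang, Chen, and Guan [20] analyze policy gradient for this scalar problem and propose vector plants with diagonal noise as the next case. For quadratic costs, policy gradient converges globally in every dimension [9, 10]. We ask whether any efficient method has such a guarantee for the log-growth cost and, if not, what accuracy is attainable.

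**Concentrated and spread signals.** A signal multiplied at each step by an independent standard normal variable $Z$ has growth rate $\mathbb E\log|Z|=-\kappa_0$, although its mean square is constant. If the signal is spread over many independent chains, its energy follows the mean and this decay is lost. A log-growth controller is therefore rewarded for handling each disturbance with few actuators.

A linear gain can assign a sparse response to each member of a linearly independent family of disturbances. For a dependent family, linearity may force some responses to spread. We call this the *spreading obstruction*. It turns the choice of a gain into a combinatorial problem.

### 1.2. State of the art and its limits

Mean-square design under multiplicative noise reduces to linear matrix inequalities [6]. Jia, Ni, and Wang [16] bound the optimal mean-square rate through a regularized Riccati eigenproblem, a device that we also use. Arya, Chiu, and Ranade [3] study the stabilizability of a class of vector plants with random actuation directions.

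On the negative side, Tsitsiklis and Blondel [23] show that the Lyapunov exponent of a finite set of matrices is in general not algorithmically approximable. The closest result to ours is due to Altschuler and Parrilo [1]. They prove that optimizing the switching probabilities of $n$ rank-one matrices is NP-hard to additive accuracy $n^{-\epsilon}$. For deterministic plants, stabilization is NP-hard with bounded gains [5] and with static output feedback [19, 4, 18]. In (1.1), by contrast, the state is fully observed, the gain is unconstrained, and the noise has a fixed density. We know of no earlier hardness result for the log-growth cost in this setting.

Gaussian moments occur as exact approximation thresholds in Grothendieck-type problems [13, 7], where the proofs start from label cover. Our reduction starts from ordinary satisfiability. The contrast between concentrated and spread signals is the contrast between strong and weak disorder for directed polymers [8]. Our main external tool is the explicit almost-Euclidean subspace of Guruswami, Lee, and Razborov [12].

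### 1.3. Contributions

We treat the log-growth cost together with the growth rates of the moments of order $\theta<2$. Put $\kappa_\theta=-\theta^{-1}\log\mathbb E|Z|^\theta$, which tends to $\kappa_0\approx0.635$ as $\theta\downarrow0$. Fix $\eta>0$.

*(i) Mean-square design is within $\kappa_\theta$.* For a Gaussian channel with rational variance, a gain within $\kappa_\theta+\eta$ of every causal controller is computable in polynomial time (Propositions 2.3 and 2.4).

*(ii) Any improvement is NP-hard.* For every fixed symmetric log-concave channel, it is NP-hard to find an almost surely stabilizing gain, even when some gain has rate below $-\kappa_\theta+\eta$ (Theorem 6.1). This is the main result. The channels covered include the four test densities of [20].

*(iii) Linearity can cost the whole constant.* For a Gaussian channel, the supremum over plants of the gap between linear and causal feedback equals $\kappa_\theta$ (Theorem 6.2).

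**Table 1.** Infimum of the additive errors attainable in polynomial time over linear gains, assuming P ≠ NP and a fixed rational noise variance.

| Channel | Cost | Threshold |
|---|---|---|
| Gaussian | log-growth | $\frac12(\gamma_{\rm E}+\log2)$ |
| Gaussian | moment $\theta\in(0,2)$ | $\kappa_\theta$; for example $\kappa_1=\frac12\log\frac\pi2$ |
| Symmetric log-concave | $\theta\in[0,2)$ | between $\kappa_\theta$ and $\log(2e)$ |
| Symmetric log-concave | mean square | $0$ |

### 1.4. Paper organization and notation

Section 2 proves the mean-square bound. Section 3 builds a plant from a Boolean formula. Sections 4 and 5 bound its growth rate from above and from below, and section 6 assembles the theorems. Section 7 lists limitations. Appendix A treats the bit complexity of mean-square design.

We write $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, $\circ$ for the entrywise product, and $[N]=\{1,\dots,N\}$. For a random vector $Y$, put $\|Y\|_\theta=(\mathbb E|Y|^\theta)^{1/\theta}$ and $\|Y\|_0=\exp\mathbb E\log|Y|$. Logarithms are natural unless a base is shown.

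## 2. Problem formulation and the mean-square bound

### 2.1. Channels, policies, and costs

**Assumption 2.1 (symmetric log-concave channel).** The entries of $B_t$ are i.i.d. copies of $1+\sigma\xi$, where $\sigma>0$ and $\xi$ has an even log-concave density with variance one.

This assumption holds throughout. The channel is *Gaussian* if $\xi$ is normal. The channel is fixed, and an instance is a pair of rational matrices $(A,G)$. We exclude nilpotent $A$, for which $K=0$ brings the state to zero.

Let $X_0$ be a standard normal vector independent of the channel. Let $\mathcal F_t$ be generated by $X_0,B_0,\dots,B_{t-1}$ and any independent randomness of the controller. A policy is *causal* if $U_t$ is $\mathcal F_t$-measurable. Its cost is

$$J_\theta=\liminf_{t\to\infty}\frac1t\log\|X_t\|_\theta,\qquad 0\le\theta\le2 .$$

We write $J_\theta(K)$ for the cost of a gain, $J_\theta^*=\inf_KJ_\theta(K)$, and $J_\theta^{\rm c}$ for the infimum over causal policies. We omit the subscript when $\theta=0$.

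Thus $J(K)$ is the top Lyapunov exponent, and it bounds the growth rate from every fixed initial state. If $M$ denotes the random closed-loop matrix, then $e^{2J_2(K)}$ is the spectral radius of $P\mapsto\mathbb E[M^\top PM]$. All costs are nondecreasing in $\theta$. Replacing $A$ by $aA$ with $a>0$ adds $\log a$ to each of them.

### 2.2. Comparison with the second moment

The next lemma is an inequality of Kahane–Khinchin type; see [17] for centered Gaussian vectors. We prove the noncentered version that we need.

**Lemma 2.2 (moment comparison).** *Let $Y=y_0+\sum_j\xi_jy_j$ be a finite sum, with fixed vectors $y_j$ and independent $\xi_j$ having even log-concave densities. Suppose $\|Y\|_2=1$.*

*(a) $\|Y\|_0\ge1/(2e)$ and $\mathbb E|Y|^{-1/2}\le4$.*

*(b) If the $\xi_j$ are normal, then $\|Y\|_\theta\ge e^{-\kappa_\theta}$ for $0\le\theta<2$.*

*Proof.* The variable $|Y|^2$ is a convex combination of the squares of its normalized coordinates. By Jensen's inequality, it suffices to treat a scalar $Y=\mu+b\zeta$. Here $\mu,b\ge0$, $\mu^2+b^2=1$, and $\zeta$ is even log-concave with variance one.

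(a) We claim that $\Pr(|Y|\le x)\le2x$ for $x\le1/2$. The density of $\zeta$ is at most $1/\sqrt2$ [14], which settles the case $b\ge\mu$. If $0<b<\mu$, the density of $Y$ is nondecreasing on $[-x,\mu]$, and this interval has mass at most $1/2$. The probability is then at most $x/(\mu+x)\le2x$. The case $b=0$ is trivial. Hence $|Y|$ stochastically dominates the uniform law on $[0,1/2]$, which gives both bounds.

(b) For $t>0$, the inequality $\log(1+x)\le x$ gives

$$\mathbb Ee^{-tY^2}=(1+2tb^2)^{-1/2}\exp\Bigl(-\frac{t\mu^2}{1+2tb^2}\Bigr)\le(1+2t)^{-1/2}=\mathbb Ee^{-tZ^2}.$$

Now use $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$ and $y^{\theta/2}=c_\theta\int_0^\infty(1-e^{-ty})t^{-1-\theta/2}dt$, where $c_\theta>0$. ∎

**Proposition 2.3 (mean-square bound).** *For $0\le\theta<2$, we have $J_\theta^{\rm c}\ge J_2^*-\log(2e)$. For a Gaussian channel, $J_\theta^{\rm c}\ge J_2^*-\kappa_\theta$. Moreover, $J(K)\ge J_2(K)-\log(2e)$ for every gain $K$.*

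*Proof.* Let $H=AG$ have columns $H_i$. We may discard zero columns. Define

$$q_P(x,u)=|Ax+Hu|_P^2+\sigma^2\sum_i|H_i|_P^2u_i^2,\qquad x^\top\mathrm{Ric}(P)\,x=\min_uq_P(x,u). \tag{2.1}$$

Then $q_P(X_t,U_t)=\mathbb E[|X_{t+1}|_P^2\mid\mathcal F_t]$. On positive definite matrices, the minimizer is linear in $x$ and $\mathrm{Ric}$ is continuous.

Fix $\delta>0$. After normalization of the trace, $P\mapsto\mathrm{Ric}(P)+\delta I$ maps the set $\{P\succeq cI,\ \mathrm{tr}P=1\}$ into itself, where $c=\delta/(\|A\|^2+d\delta)$. Brouwer's theorem gives $\mathrm{Ric}(P_\delta)+\delta I=r_\delta P_\delta$. The minimizing gain shows that $r_\delta\ge e^{2J_2^*}$. A limit point as $\delta\downarrow0$ is a matrix $P\succeq0$ of trace one with

$$q_P(x,u)\ge e^{2J_2^*}|x|_P^2\qquad\text{for all }x,u .$$

Apply Lemma 2.2 to $P^{1/2}X_{t+1}$, conditionally on $\mathcal F_t$. The negative-moment bound shows inductively that $\log|X_t|_P$ has an integrable negative part. In the Gaussian case we obtain

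$$\|P^{1/2}X_{t+1}\|_\theta\ge e^{J_2^*-\kappa_\theta}\|P^{1/2}X_t\|_\theta .$$

In general the same holds with $\log(2e)$ in place of $\kappa_\theta$. Iteration proves the first two claims. For the last, repeat the argument with a Perron eigenvector $P\succeq0$ of $P\mapsto\mathbb E[M^\top PM]$. ∎

**Proposition 2.4 (mean-square design).** *If $\sigma^2$ is rational, a rational gain with $J_2(K)\le J_2^*+\eta$ can be computed in time polynomial in the input length and $1/\eta$.*

The method is the standard one of [6]. The required bounds on bit lengths are proved in Appendix A.

## 3. A plant that encodes a formula

Fix $p\in(0,2)$ and an integer $C\ge100$. Let $\varphi$ be a formula in conjunctive normal form with at most three literals per clause. Add the clause $x\vee\neg x$ for each of its $\nu$ variables, and let $n\ge\nu$ be the resulting number of clauses. By repeating clauses, we assume that $n$ exceeds a constant depending only on $p$, $C$, and the channel. Set

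$$T=C\lceil\log_2n\rceil,\quad N=64^T,\quad s=8^T,\quad\varepsilon=N^{-\lceil2/p\rceil},\quad R=N^{29}\varepsilon^{-3},\quad\Lambda=R/\sigma .$$

The numbers $N$, $1/\varepsilon$, and $R$ are polynomially bounded in $n$. We have $N\ge n^{600}$, $\max(\varepsilon,\varepsilon^p)\le N^{-2}$, and $\Lambda\ge N^{28}\varepsilon^{-3}$.

### 3.1. Two explicit objects

The first object is a pair of bases that has no concentrated linear dependence.

**Lemma 3.1 (two bases).** *One can compute in polynomial time a rational $N\times2N$ matrix $V=[V_+,V_-]$ such that $V_+$ and $V_-$ are invertible, $\|V\|\le2$, and*

$$|y|\le n\bigl(|Vy|+|y_{\mathcal I^c}|\bigr) \tag{3.1}$$

*for all $y\in\mathbb R^{2N}$ and all index sets $\mathcal I$ of size at most $N/n$. In particular, every column of $V$ has norm at least $1/n$.*

*Proof.* Theorem 1.1 of [12] constructs in deterministic polynomial time a rational subspace of $\mathbb R^{2N}$, of dimension at least $N$, on which

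$$\sqrt{2N}\,|y|\le D\sum_i|y_i|,\qquad D=(\log\log N)^{O(\log\log N)}=n^{o(1)}.$$

Pass to a subspace of dimension exactly $N$. Splitting the sum over $\mathcal I$ and $\mathcal I^c$ and applying Cauchy–Schwarz gives $|y|\le2D|y_{\mathcal I^c}|$ on this subspace.

Let $V_0$ have orthonormal rows spanning the orthogonal complement. Orthogonal decomposition gives $|y|\le3D(|V_0y|+|y_{\mathcal I^c}|)$ for all $y$. Approximate $V_0$ by a rational matrix within $1/n$ in norm, and add $t[I,I]$. Among any $2N+1$ distinct rationals $t\in[0,1/n]$, one makes both blocks invertible. The total perturbation is at most $3/n\le1/(6D)$, so (3.1) holds with the constant $6D\le n$. ∎

The second object is an expander. Write $\mathcal N(E)$ for the set of neighbors of a vertex set $E$.

**Lemma 3.2 (expander).** *One can compute in polynomial time a symmetric relation $\sim$ on $[N]$, with degrees between $1$ and $n^{35}$, such that $|E|\ge N/n^2$ implies $|[N]\setminus\mathcal N(E)|\le N/n^2$.*

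*Proof.* Since $N$ is a square, there is a Margulis–Gabber–Galil graph on $N$ vertices. It is $8$-regular, with nontrivial eigenvalues of modulus at most $5\sqrt2$ [15, section 8]. Take its $k$th power, where $k$ is the least integer with $(5\sqrt2/8)^k\le n^{-2}$. Then $8^k\le n^{35}$. By the expander mixing lemma, two sets with no edge between them have sizes whose product is at most $N^2/n^4$. ∎

### 3.2. The signal network

The network has $T$ layers $\mathcal X_0,\dots,\mathcal X_{T-1}$, indexed modulo $T$. Each *line* $\alpha$ of layer $k$ has an input $v_\alpha\in\mathcal X_k$ and an output $f_\alpha\in\mathcal X_{k+1}$.

The space $(\mathbb R^N)^\nu$ has one block per variable. For a literal $\ell$, let $v_{j,\ell}$ be the $j$th column of $V_+$ or $V_-$, according to the sign of $\ell$, placed in the block of its variable. Below, $i,j\in[N]$ and $c$ ranges over clauses.

| Layer | Space | Lines | Input | Output |
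|---|---|---|---|---|
| $0$ | $\mathbb R^N$ | $(0,i)$ | $e_i$ | $\sum_ce_{i,c}$ |
| $1$ | $\mathbb R^{N\times n}$ | $(1,i,c,\ell)$, $\ell\in c$ | $e_{i,c}$ | $v_{i,\ell}$ |
| $2$ | $(\mathbb R^N)^\nu$ | $(2,j,\ell)$ | $v_{j,\ell}$ | $v_{j,\ell}$ |
| $3$ | $(\mathbb R^N)^\nu$ | $(3,j,\ell)$ | $v_{j,\ell}$ | $\sum_{i\sim j}e_i+\varepsilon\sum_{i\not\sim j}e_i$ |
| $4\le k<T$ | $\mathbb R^N$ | $(k,i)$ | $e_i$ | $e_i$ |

Lines of layers $4,\dots,T-1$ and $T\equiv0$ are called *rails*. Informally, each index $i$ runs a copy of the formula and picks a literal from every clause. If the choices are contradictory, the block of some variable receives substantially more than $N$ signals, and these are linearly dependent.

### 3.3. The plant

The state is $X=(x;a)$. Its *signal part* is $\pi X=x=(x_0,\dots,x_{T-1})\in\bigoplus_k\mathcal X_k$. Its *auxiliary part* is $a=(a_1,a_2,a_4)\in\mathcal X_1\oplus\mathcal X_2\oplus\mathcal X_4$. Define $S(x;a)=(x';a')$ by

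$$x_k'=\begin{cases}a_k,&k\in\{1,2,4\},\\x_{k-1},&\text{otherwise},\end{cases}\qquad(a_1',a_2',a_4')=\varepsilon\,(x_1,x_3,x_0).$$

This is a weighted permutation with $\|S^{-1}\|=1/\varepsilon$. The actuation *directions* are

- $g_\alpha=(v_\alpha;f_\alpha)$ for lines of layers $0,1,3$;
- $g_\alpha=(v_\alpha;0)$ for all other lines;
- auxiliary directions $\hat g_\alpha=(0;v_\alpha)$ for lines of layers $1,2,4$.

We write $g_m$ for a direction of either kind and put $h_m=Sg_m$. There are at most $N^2$ directions, each of norm at most $N$. By construction,

$$\pi g_\alpha=v_\alpha,\qquad\pi Sg_\alpha=f_\alpha,\qquad\pi\hat g_\alpha=0,\qquad S\hat g_\alpha=(v_\alpha;0). \tag{3.2}$$

Let $A=\Lambda S$, and let $G$ contain $R^2$ copies of each direction as its columns. We rescale $A$ to a rational matrix in section 6.

Let $U_{t,m,r}$ be the input to the $r$th copy of $g_m$, and put $u_{t,m}=\sum_rU_{t,m,r}$. Then (1.1) becomes

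$$X_{t+1}=\Lambda S\Bigl(X_t+\sum_mu_{t,m}g_m\Bigr)+\sum_m\chi_{t,m}h_m,\qquad\chi_{t,m}=R\sum_r\xi_{t,m,r}U_{t,m,r}. \tag{3.3}$$

Given $\mathcal F_t$, the $\chi_{t,m}$ are independent, symmetric, and log-concave.

Let $\zeta=R^{-1}\sum_{r\le R^2}\xi_r$. If $u_{t,m}$ is divided equally among the copies, then $\chi_{t,m}$ has the law of $\zeta u_{t,m}$. For any division, conditionally on $\mathcal F_t$,

$$\mathrm{Var}\,\chi_{t,m}\ge u_{t,m}^2,\qquad|\chi_{t,m}|\text{ stochastically dominates }|\zeta u_{t,m}|. \tag{3.4}$$

The first claim is Cauchy–Schwarz. The second follows from symmetry and Proschan's theorem [21]: among convex combinations of i.i.d. symmetric log-concave variables, the equal-weight average has the stochastically smallest modulus.

## 4. Sparse routing attains the Gaussian rate

**Proposition 4.1 (sparse routing).** *For every formula $\varphi$, some causal policy has*

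$$J_p\le-\kappa_p+\frac{400}{pC}.$$

*If $\varphi$ is satisfiable, this policy can be taken to be a static linear gain.*

*Proof.* *Step 1: Active directions.* Let $\mathcal L$ be the set of true literals of a satisfying assignment if there is one, and the set of all literals otherwise. Choose $\ell(c)\in c\cap\mathcal L$ for each clause. The *active* lines are the rails, the lines $(1,i,c,\ell(c))$, and the lines of layers 2 and 3 with $\ell\in\mathcal L$. Their directions $g_\alpha$ and $\hat g_\alpha$ are also called active.

The active inputs span each layer, so the active directions span the state space. If $\varphi$ is satisfiable, they form a basis.

*Step 2: A sparse representation of $S$.* For an active line, $(v_\alpha;0)$ equals $g_\alpha$, except in layers 0, 1, and 3. There it equals, respectively,

$$g_{(0,i)}-\sum_c\hat g_{(1,i,c,\ell(c))},\qquad g_{(1,i,c,\ell)}-\hat g_{(2,i,\ell)},\qquad g_{(3,j,\ell)}-\sum_{i\sim j}\hat g_{(4,i)}-\varepsilon\sum_{i\not\sim j}\hat g_{(4,i)}.$$

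Similarly, $Sg_\alpha=(f_\alpha;0)$, except in these three layers. There we must add $\varepsilon\hat g_{(4,i)}$, $\varepsilon\hat g_\alpha$, and $\varepsilon\hat g_{(2,j,\ell)}$, respectively. The table expresses each $f_\alpha$ through active inputs of the next layer. Substitution, together with (3.2), gives a matrix $\Gamma^*$ on the active directions with $h_m=\sum_{m'}\Gamma^*_{m'm}g_{m'}$.

For $\alpha$ in layer $k$, assign phase $k$ to $g_\alpha$ and phase $k-1$ to $\hat g_\alpha$. A column of $\Gamma^*$ of phase $k$ consists of integer entries of phase $k+1$ and at most $N+1$ further entries of modulus $\varepsilon$. The moduli of the integer entries sum to at most $n^{36}$, and to $1$ if $4\le k\le T-2$. Hence their $p$th powers sum to at most $Q_k$, where $Q_k=n^{72}$ for five phases and $Q_k=1$ for the others.

Put $\lambda=n^{360/T}\le e^{360/C}$, and define positive weights around the cycle by $\omega_{k+1}=\lambda\omega_k/Q_k$. The ratio of any two weights is at most $n^{360}$. Giving each direction the weight of its phase, we obtain

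$$\sum_{m'}\omega_{m'}|\Gamma^*_{m'm}|^p\le\bigl(\lambda+n^{360}(N+1)\varepsilon^p\bigr)\omega_m\le e^{361/C}\omega_m. \tag{4.1}$$

*Step 3: The policy.* Choose active coefficients $z_0$, linear in $X_0$, with $X_0=\sum_mz_{0,m}g_m$. Apply $u_t=-z_t$, divided equally among the copies. By (3.3), the representation $X_t=\sum_mz_{t,m}g_m$ persists under the update

$$z_{t+1}=-\Gamma^*(\zeta_t\circ z_t),$$

where $\zeta_t$ has i.i.d. entries distributed as $\zeta$. This policy is causal. If the active directions form a basis, then $z_t$ is the coordinate vector of $X_t$, and the policy is a static gain.

Independent symmetric variables satisfy $\mathbb E|\sum Y_m|^p\le\sum\mathbb E|Y_m|^p$ for $p\le2$, as one sees by conditioning on their moduli. By (4.1), the quantity $\mathbb E\sum_m\omega_m|z_{t,m}|^p$ therefore grows by a factor of at most $e^{361/C}\mathbb E|\zeta|^p$ per step. The central limit theorem and uniform integrability give $\mathbb E|\zeta|^p\le e^{1/C-p\kappa_p}$ for large $n$. The claim follows. ∎

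## 5. The spreading obstruction

Fix an arbitrary gain $K$ with $J(K)\le0$. We assume no bound on its entries. Let $k_m^\top$ be the sum of the rows of $K$ belonging to the copies of $g_m$, and define

$$\Gamma_{m'm}=-k_{m'}^\top h_m,\qquad\Delta=I+\sum_mg_mk_m^\top .$$

Thus $\Gamma$ is the response of the gain to fresh noise. By (3.3),

$$u_{t+1}=(\text{an }\mathcal F_t\text{-measurable vector})-\Gamma\chi_t. \tag{5.1}$$

We show that $\Gamma$ must respect the network, that contradictory choices force it to spread, and that spreading prevents decay.

### 5.1. The gain respects the network

Call a direction $m$ *accurate* if $|\Delta h_m|\le\varepsilon/2$. By (3.2), the vector $\pi h_m$ lies in a single layer $\mathcal X_k$. Projecting onto that layer, accuracy implies

$$\Bigl|\pi h_m-\sum_{\beta\text{ in layer }k}\Gamma_{\beta m}v_\beta\Bigr|\le\varepsilon/2. \tag{5.2}$$

Define a nonnegative matrix $\gamma$ on the lines as follows. Put $\gamma_{\beta\alpha}=\Gamma_{\beta\alpha}^2$ if $\beta$ lies in the layer following that of $\alpha$ and $|\Gamma_{\beta\alpha}|\ge N^{-2}$. Otherwise put $\gamma_{\beta\alpha}=0$.

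**Lemma 5.1 (accuracy).** *Every rail is accurate. So is every line $\beta$ with $(\gamma^k)_{\beta\alpha}>0$ for some rail $\alpha$ and some $k\le3$.*

*Proof.* Proposition 2.3 gives $e^{2J_2(K)}\le4e^2<32$. A Neumann series therefore yields $\Sigma\succ0$ of trace one with $\mathbb E[M\Sigma M^\top]\preceq32\Sigma$. Put $w_m=k_m^\top\Sigma k_m$ and $\bar M=\Lambda S\Delta$. By (3.3) and (3.4),

$$\bar M\Sigma\bar M^\top+\sum_mw_mh_mh_m^\top\preceq32\Sigma .$$

In particular, $w_m|\bar Mh_m|^2\le32\,\mathrm{tr}(\bar M\Sigma\bar M^\top)\le32^2$. It follows that

$$w_{m'}\ge\frac{\Gamma_{m'm}^2}{32}\,w_m,\qquad|\Delta h_m|\le\frac{32}{\varepsilon\Lambda\sqrt{w_m}}. \tag{5.3}$$

Hence every direction with $w_m\ge\varepsilon^2N^{-54}$ is accurate.

Multiply $I=\Delta-\sum_mg_mk_m^\top$ on the right by $\Sigma^{1/2}$ and take Frobenius norms. This gives $1\le6/(\varepsilon\Lambda)+\sum_m|g_m|\sqrt{w_m}$, so some $w_m$ is at least $N^{-7}$.

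We propagate this bound. By (5.2) and (5.3), the following moves are available from an accurate direction.

1. Since $|\pi h_m|\ge1/n$, some line $\beta$ of the layer containing $\pi h_m$ has $|\Gamma_{\beta m}|\ge1/(4nN^2)$. Then $w_\beta\ge N^{-6}w_m$. The same factor is valid along any positive entry of $\gamma$.
2. From a rail $(k,i)$ with $4\le k<T$, we reach $(k+1,i)$ with factor $1/128$.
3. From a line of layer 3, we reach every rail $(4,i)$ with factor $\varepsilon^2/128$.

From the starting direction we reach layer 3 with at most four moves of type 1 and fewer than $T$ of type 2. One move of type 3 and fewer than $T$ of type 2 then reach any rail. Three further moves of type 1 reach the other lines in the statement. Along the way, all weights are at least

$$N^{-7}N^{-42}\,128^{-2T}\varepsilon^2\ge\varepsilon^2N^{-52}.$$

By induction, every direction on the path is accurate. ∎

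For $i\in[N]$, define the set of literals chosen by copy $i$:

$$\mathcal L_i=\bigl\{\ell:\ |\Gamma_{(1,i,c,\ell),(0,i)}|\ge1/4\text{ for some clause }c\ni\ell\bigr\}.$$

By (5.2) for the rail $(0,i)$, this set meets every clause. Therefore $\mathcal L_i$ is either a satisfying assignment or *contradictory*, meaning that it contains a literal and its negation. In the latter case the clauses $x\vee\neg x$ ensure that $|\mathcal L_i|\ge\nu+1$.

### 5.2. Contradictions force spreading

For $b\in[0,\infty)^N$ and $E\subseteq[N]$, define the mass left on $E$ after $r$ deletions:

$$\tau_{E,r}(b)=\min_{|\mathcal Z|\le r}\ \sum_{j\in E\setminus\mathcal Z}b_j .$$

It is monotone in $E$. In $b$ it is monotone, homogeneous, and superadditive.

Let $q^i_{i'}=(\gamma^4)_{(4,i'),(0,i)}$. The vector $q^i$ measures the variance passed from rail $(0,i)$ to the rails of layer 4.

**Proposition 5.2 (a closed spreading set).** *If every $\mathcal L_i$ is contradictory, there is a nonempty set $E\subseteq[N]$ such that $\tau_{E,s}(q^i)\ge n^{-14}$ for all $i\in E$.*

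The spread mass returns to the same set $E$, which will allow us to iterate the estimate.

*Proof.* In Steps 1–3, fix a set $F\subseteq[N]$ whose complement has size at most $N/n^2$. Abbreviate $\tau=\tau_{F,\,n^{35}s}$. For a line $\alpha$ of layer $k\in\{1,2\}$, put

$$b^\alpha_j=\sum_\ell\gamma_{(k+1,j,\ell),\alpha}.$$

*Step 1: A concentrated response is nearly a unit vector.* Let such a line $\alpha$ be accurate, with output $v_{j,\ell}$. Let $y^\alpha\in\mathbb R^{2N}$ list the entries $\Gamma_{(k+1,j',\ell'),\alpha}$ with $\ell'\in\{\ell,\neg\ell\}$. We claim that

$$\tau(b^\alpha)\le n^{-6}\quad\Longrightarrow\quad|y^\alpha-e_{j,\ell}|\le2n^{-2}. \tag{5.4}$$

By (5.2), $|V(y^\alpha-e_{j,\ell})|\le\varepsilon/2$. Let $\mathcal Z$ attain the minimum in $\tau(b^\alpha)$, and let $\mathcal I$ consist of the coordinates with $j'\in F^c\cup\mathcal Z\cup\{j\}$. Then $|\mathcal I|\le2(N/n^2+n^{35}s+1)\le N/n$. Allowing for the entries discarded in the definition of $\gamma$, we have $|y^\alpha_{\mathcal I^c}|^2\le n^{-6}+2N^{-3}$. Now (3.1) gives (5.4).

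*Step 2: Linearity limits the number of such responses.* Call a line $\beta$ of layer 2 *sharp* if it is accurate and $\tau(b^\beta)\le n^{-6}$. For lines of this layer, $h_\beta=(f_\beta;0)$. Hence the vectors $h_\beta$ belonging to one variable lie in a space of dimension $N$. The vectors $y^\beta$ are their images under one linear map.

Suppose that this variable has $r$ sharp lines. The matrix with columns $y^\beta$ has a kernel of dimension at least $r-N$. Its difference from the matrix of the corresponding unit vectors is an isometry on that kernel. Taking the squared Frobenius norm and using (5.4) gives $r-N\le4n^{-4}r$. Summing over the variables,

$$\#\{\text{sharp lines}\}\le\frac{\nu N}{1-4n^{-4}}. \tag{5.5}$$

*Step 3: Many copies spread.* For each $i$ and $\ell\in\mathcal L_i$, fix a line $\alpha=(1,i,c,\ell)$ witnessing this membership, independently of $F$. Put

$$\bar b^{\,i,\ell}=\sum_{\beta\text{ in layer }2}\gamma_{\beta\alpha}\,b^\beta .$$

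We show that $\tau(\bar b^{\,i,\ell})\le n^{-13}$ implies that $(2,i,\ell)$ is sharp.

By Lemma 5.1, $\alpha$ is accurate, and so is every $\beta$ with $\gamma_{\beta\alpha}>0$. By superadditivity, the sum of $\gamma_{\beta\alpha}$ over the lines $\beta$ that are not sharp is at most $n^{-7}$. A sharp line $\beta=(2,j,\ell')$ has $b_j^\beta\ge1/4$ by (5.4). Hence $b^\alpha$ is bounded entrywise by $4\bar b^{\,i,\ell}$ plus a nonnegative vector of total mass at most $n^{-7}$. Consequently,

$$\tau(b^\alpha)\le4n^{-13}+n^{-7}\le n^{-6}.$$

Applying (5.4) to $\alpha$ gives $\gamma_{(2,i,\ell),\alpha}\ge1/4>n^{-7}$, so $(2,i,\ell)$ is sharp.

Let $\mathcal E(F)$ be the set of $i$ such that $\tau(\bar b^{\,i,\ell})>n^{-13}$ for some $\ell\in\mathcal L_i$. Each $i\notin\mathcal E(F)$ supplies at least $\nu+1$ sharp lines, and different indices supply different lines. By (5.5),

$$N-|\mathcal E(F)|\le\frac n{n+1}\cdot\frac N{1-4n^{-4}},\qquad\text{and so}\qquad|\mathcal E(F)|\ge N/n^2. \tag{5.6}$$

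*Step 4: A fixed point.* Put $E_0=[N]$ and $E_{k+1}=\mathcal E(\mathcal N(E_k))$. Both maps preserve inclusion, so the sets decrease. Lemma 3.2 and (5.6) show inductively that $|E_k|\ge N/n^2$. We therefore reach a nonempty set $E=\mathcal E(F)$ with $F=\mathcal N(E)$.

Let $i\in E$, with witnessing literal $\ell$. The lines $(3,j,\ell')$ that contribute to $\bar b^{\,i,\ell}$ are accurate by Lemma 5.1. By (5.2), they satisfy $\gamma_{(4,i'),(3,j,\ell')}\ge1/4$ whenever $i'\sim j$. Since $\gamma_{\alpha,(0,i)}\ge1/16$,

$$q^i_{i'}\ge\frac1{64}\sum_{j\sim i'}\bar b^{\,i,\ell}_j .$$

After $s$ indices are deleted from $E$, all but at most $n^{35}s$ elements of $F$ still have a neighbor in $E$. Thus $\tau_{E,s}(q^i)\ge n^{-13}/64\ge n^{-14}$. ∎

### 5.3. Spreading prevents decay

For $0\le r\le T$, let $W^{(r)}\in\mathbb R^E$ have independent entries, each a product of $r$ independent copies of $\zeta$. Define

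$$\phi_r(y)=\mathbb E\log|W^{(r)}\circ y|,\qquad y\in\mathbb R^E .$$

This is the expected log-norm of a signal after $r$ steps on ideal rails. In particular, $\phi_0(y)=\log|y|$.

**Lemma 5.3 (ideal rails).** *Write $W=W^{(r)}$.*

*(a) For nonzero $y,y'$, we have $\phi_r(y)-\phi_r(y')\le2^{r+2}\bigl(|y-y'|/|y'|\bigr)^{1/4}$.*

*(b) For $b\ge0$, we have $\mathbb E\log\sum_{i\in E}b_iW_i^2\ge\log\tau_{E,s}(b)-2$.*

*Proof.* (a) By $\log(1+x)\le4x^{1/4}$ and Cauchy–Schwarz, the difference is at most

$$4\bigl(\mathbb E|W\circ(y-y')|^{1/2}\bigr)^{1/2}\bigl(\mathbb E|W\circ y'|^{-1/2}\bigr)^{1/2}.$$

The first expectation is at most $|y-y'|^{1/2}$. By convexity and Lemma 2.2(a), the second is at most $(\mathbb E|\zeta|^{-1/2})^r|y'|^{-1/2}\le4^r|y'|^{-1/2}$.

(b) Assume $\tau_{E,s}(b)>0$, and truncate $b$ on $E$ at its $s$th largest entry there. The truncated vector has mass at least $\tau_{E,s}(b)$, and no entry exceeds $1/s$ of its mass. After normalization it is thus a convex combination of uniform distributions on sets of size $s$. By concavity, it suffices to show that $\mathbb E\log\bar W\ge-2$ for $\bar W=s^{-1}\sum_{i\le s}W_i^2$.

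Since $\mathbb E\zeta^4=3+(\mathbb E\xi^4-3)/R^2\le4$, Chebyshev's inequality gives $\Pr(\bar W<1/2)\le4\cdot4^T/s=4\cdot2^{-T}$. Moreover, $\log\bar W\ge s^{-1}\sum_i\log W_i^2$, and the right side has $L^2$ norm $O(T)$ by Lemma 2.2(a). Hence $\mathbb E\log\bar W\ge-\log2-O(T2^{-T/2})\ge-2$. ∎

**Proposition 5.4 (decay reveals an assignment).** *If a gain satisfies $J(K)<-8/C$, then one of the sets $\mathcal L_i$ is a satisfying assignment of $\varphi$.*

*Proof.* Suppose that every $\mathcal L_i$ is contradictory, and take $E$ from Proposition 5.2. For each rail layer $k$, let $y_t^k=(u_{t,(k,i)})_{i\in E}$.

*Step 1: From layer 0 to layer 4.* For nonnegative weights $c_\beta$, Lemma 2.2(a), (3.4), and (5.1) give

$$\mathbb E\Bigl[\log\sum_\beta c_\beta u_{t+1,\beta}^2\Bigm|\mathcal F_t\Bigr]\ge\log\sum_{\alpha,\beta}c_\beta\gamma_{\beta\alpha}u_{t,\alpha}^2-2\log(2e).$$

Apply this four times, backward in time, starting from the weights $(W_i^{(T-4)})^2$ on the rails $(4,i)$ with $i\in E$. The vector $b=\sum_{i\in E}(y^0_{t,i})^2q^i$ satisfies $\tau_{E,s}(b)\ge n^{-14}|y_t^0|^2$ by superadditivity. Averaging over $W^{(T-4)}$ and using Lemma 5.3(b), we obtain

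$$\mathbb E\bigl[\phi_{T-4}(y^4_{t+4})\mid\mathcal F_t\bigr]\ge\log|y_t^0|-7\log n-8. \tag{5.7}$$

*Step 2: Along the rails.* Fix $4\le k<T$. Let $\Gamma^{(k)}$ be the $E\times E$ block of $\Gamma$ from layer $k$ to layer $k+1$, and put $\chi=(\chi_{t,(k,i)})_{i\in E}$. Lemma 5.1 and (5.2) give $\|\Gamma^{(k)}-I\|\le\sqrt N\varepsilon/2\le N^{-3/2}/2$.

Given $\mathcal F_t$, the vector $y^{k+1}_{t+1}$ equals $-\Gamma^{(k)}\chi$ plus a vector independent of $\chi$. By Anderson's inequality [2], translating a symmetric log-concave vector cannot increase its probability of lying in a centered ball. We may therefore discard the independent vector in a lower bound. With $r=T-k-1$, and all expectations conditional on $\mathcal F_t$,

$$\mathbb E\phi_r(y^{k+1}_{t+1})\ge\mathbb E\phi_r(\Gamma^{(k)}\chi)\ge\mathbb E\phi_r(\chi)-\frac1T\ge\phi_{r+1}(y_t^k)-\frac1T. \tag{5.8}$$

The second inequality is Lemma 5.3(a), since $2^{T+2}N^{-3/8}\le1/T$. The third uses the domination in (3.4) and the monotonicity of $\phi_r$ in the moduli of the coordinates.

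*Step 3: Iteration.* Combining (5.7) and (5.8) gives

$$\mathbb E\bigl[\log|y^0_{t+T}|\bigm|\mathcal F_t\bigr]\ge\log|y_t^0|-8\log n .$$

Start the plant at $X_0=h_{(T-1,i)}$ with $i\in E$. Then $y_0^0\ne0$ by accuracy. Since $y_t^0$ is a fixed linear function of $X_t$, iteration yields $J(K)\ge-8\log n/T\ge-8/C$. This is a contradiction. ∎

## 6. The approximation threshold

**Theorem 6.1 (hardness).** *Fix a channel satisfying Assumption 2.1, $\theta\in[0,2)$, and $\eta\in(0,\kappa_\theta)$. There is a deterministic polynomial-time map from 3-CNF formulas to rational plants (1.1) with the following properties.*

*(a) If the formula is satisfiable, then $J_\theta^*<-\kappa_\theta+\eta$.*

*(b) If it is unsatisfiable, then $J^*>0$, although $J_\theta^{\rm c}<-\kappa_\theta+\eta$.*

*(c) From any rational gain with $J(K)\le0$, a satisfying assignment can be computed in polynomial time.*

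*In particular, it is NP-hard to decide whether an almost surely stabilizing gain exists. It is also NP-hard to find a gain with $J_\theta(K)\le J_\theta^*+\kappa_\theta-\eta$.*

*Proof.* If $\theta>0$, take $p=\theta$. Otherwise take $p$ so small that $\kappa_p\ge\kappa_0-\eta/4$. Choose $C\ge100$ with $(400/p+8)/C\le\eta/4$, and construct the plant of section 3.

Replace $A=(R/\sigma)S$ by $aRS$, where $a$ is a fixed rational number with

$$8/C<\log(a\sigma)<8/C+\eta/2 .$$

The plant is now rational, and all costs increase by $\log(a\sigma)$. The upper bounds in (a) and (b) follow from Proposition 4.1 and $J_\theta\le J_p$.

By Proposition 5.4, every gain with $J(K)<\log(a\sigma)-8/C$ has a satisfying assignment among its sets $\mathcal L_i$. This threshold is positive, which proves the rest of (b). The sets $\mathcal L_i$ are computable from a rational gain in polynomial time, which proves (c).

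Finally, suppose that the formula is satisfiable and $J_\theta(K)\le J_\theta^*+\kappa_\theta-\eta$. Then $J(K)\le J_\theta(K)<0$, so (c) applies. ∎

**Theorem 6.2 (exact threshold).** *Fix a Gaussian channel with rational variance $\sigma^2>0$, and let $\theta\in[0,2)$ and $\eta\in(0,\kappa_\theta)$.*

*(a) For every rational plant, a gain with $J_\theta(K)\le J_\theta^{\rm c}+\kappa_\theta+\eta$ can be computed in polynomial time.*

*(b) Unless P = NP, no polynomial-time algorithm returns a gain with $J_\theta(K)\le J_\theta^*+\kappa_\theta-\eta$ for every rational plant.*

*(c) The supremum of $J_\theta^*-J_\theta^{\rm c}$ over all plants equals $\kappa_\theta$.*

*Proof.* The gain of Proposition 2.4 satisfies

$$J_\theta(K)\le J_2(K)\le J_2^*+\eta\le J_\theta^{\rm c}+\kappa_\theta+\eta$$

by Proposition 2.3. This proves (a). Part (b) is contained in Theorem 6.1. For (c), we have $J_\theta^*\le J_2^*\le J_\theta^{\rm c}+\kappa_\theta$ for every plant. Theorem 6.1(b) supplies plants whose gap exceeds $\kappa_\theta-\eta$, for arbitrarily small $\eta$. ∎

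**Corollary 6.3 (randomized methods).** *Fix a channel satisfying Assumption 2.1 and $\eta\in(0,\kappa_0)$. Unless NP = RP, no randomized polynomial-time algorithm returns, for every rational plant, a gain with $\mathbb E[J(\hat K)-J^*]\le\kappa_0-\eta$.*

*Proof.* Use Theorem 6.1 with $\theta=0$ and accuracy $\eta/2$. For a satisfiable formula, Markov's inequality gives

$$\Pr\bigl(J(\hat K)>0\bigr)\le\frac{\kappa_0-\eta}{\kappa_0-\eta/2}<1 .$$

Thus a verifiable satisfying assignment is found with constant probability. ∎

**Consequence for policy gradient.** For an efficiently samplable channel, such as a Gaussian or uniform one, an algorithm that knows the plant can simulate its transitions. Corollary 6.3 therefore covers polynomial-time policy-gradient methods, whatever their regularization or gradient estimator, and even under the density-known access of [20]. A stabilizing initial gain does not remove the obstruction: rescaling $A$ makes $K=0$ stabilizing and leaves all optimality gaps unchanged.

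## 7. Conclusion

### 7.1. Summary

For Gaussian actuation noise, mean-square design comes within $\kappa_0+\eta$ of the optimal log-growth rate in every dimension, and improving the constant over linear gains is NP-hard. The same constant is the worst-case loss from restricting to linear feedback, a restriction that costs nothing in the scalar problem. Among the criteria $\theta\in[0,2]$, only the mean square can be optimized over gains to arbitrary fixed accuracy in polynomial time, unless P = NP.

### 7.2. Limitations

*(L1) Growing dimension.* The hard plants have many states and actuators, and the polynomial bounding their size has large degree. The results say nothing about fixed dimension or typical plants.

*(L2) Global computation.* The lower bounds concern running time and global optimality. They do not exclude the vector analogues, conjectured in [20], of sample bounds within a local basin.

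*(L3) Linear gains.* We prove hardness for static linear feedback. The complexity of approximating the optimal nonlinear policy remains open.

*(L4) Non-Gaussian channels.* For the other channels of Assumption 2.1, we locate the threshold only between $\kappa_\theta$ and $\log(2e)$.

### 7.3. Future directions

The reduction depends on a choice among redundant actuators. It is natural to ask whether plants with a bounded number of actuators admit a polynomial-time approximation scheme, and whether policy gradient can realize one.

## Appendix A. Proof of Proposition 2.4

We use the notation of (2.1), assume $\eta\le1$, and put $\delta=\eta/4$. The symbol $\Omega$ denotes computable bounds whose logarithms are polynomial in the input length and $1/\eta$. Its value may change from line to line.

*Step 1: Scaling.* By Cauchy–Schwarz, $|Ax|_P^2\le(1+d_u/\sigma^2)\,q_P(x,u)$ for all $P\succeq0$. Iterating this bound, and comparing with $K=0$, gives

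$$\frac{\rho(A)^2}{1+d_u/\sigma^2}\le e^{2J_2^*}\le\rho(A)^2,$$

where $\rho(A)$ is the spectral radius. Since $A$ is rational and not nilpotent, $1/\Omega\le\rho(A)\le\Omega$.

A geometric grid of polynomially many rational scalars $a$ therefore contains one for which the plant $aA$ has $-\eta\le J_2^*<-2\delta$. A gain that is mean-square stabilizing for this or any larger $a$ is $\eta$-optimal. It thus suffices to find such a gain when $J_2^*<-2\delta$, by a procedure that never returns a nonstabilizing gain. We then keep the output for the largest successful $a$.

Assume henceforth that $J_2(K_0)<-2\delta$ for some $K_0$. Value iteration for the stage cost $|x|^2$ is increasing and bounded by the cost of $K_0$. It converges to a solution of $P=I+\mathrm{Ric}(P)$. Put $D_i=\sigma^2|H_i|_P^2$. Every deterministic trajectory $x_{t+1}=Ax_t+Hu_t$ tending to zero satisfies

$$|x_0|_P^2\le\sum_t\Bigl(|x_t|^2+\sum_iD_iu_{t,i}^2\Bigr). \tag{A.1}$$

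*Step 2: Replacing a subset of the inputs.* Consider a trajectory with $|x_t|+|u_t|=O(e^{-2\delta t})$, and put $\mathsf e_i=\sum_te^{2\delta t}u_{t,i}^2$. For every set $\mathcal I$ of actuators, we claim that

$$|x_0|_P^2\le\sum_{i\in\mathcal I}D_i\mathsf e_i+\Omega\Bigl(1+\max_{i\notin\mathcal I}D_i\Bigr)\Bigl(|x_0|^2+\sum_{i\in\mathcal I}\mathsf e_i\Bigr), \tag{A.2}$$

where an empty maximum is zero.

Pole placement in a Krylov basis gives a rational matrix $F$ of polynomial bit length such that $A_F=A+H_{\mathcal I^c}F$ is nilpotent on the reachable subspace of $(A,H_{\mathcal I^c})$. Define

$$\tilde x_0=x_0,\qquad\tilde x_{t+1}=A_F\tilde x_t+H_{\mathcal I}u_{t,\mathcal I}.$$

The difference $\tilde x_t-x_t$ evolves in that subspace under $A_F$, with an input of order $e^{-2\delta t}$. Hence $\tilde x_t=O(e^{-2\delta t})$.

Choose a radius in $[e^{-\delta},1]$ at distance at least $\delta/(4d+4)$ from the moduli of all eigenvalues of $A_F$. On the circle of this radius, Cramer's rule bounds the resolvent of $A_F$ by $\Omega$. Parseval's identity for the $z$-transform then gives $\sum_t|\tilde x_t|^2\le\Omega(|x_0|^2+\sum_{\mathcal I}\mathsf e_i)$. Applying (A.1) to $\tilde x$ proves (A.2).

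*Step 3: Bounding $P$.* Choose $P_0\succ0$ with $e^{2\delta}q_{P_0}(x,K_0x)\le|x|_{P_0}^2$ for all $x$. For nonempty $\mathcal I$, let $j\in\mathcal I$ maximize $D_j/|H_j|_{P_0}^2$. Along the deterministic trajectory of $K_0$ from $x_0=H_j$, summation gives

$$e^{2\delta}\sigma^2\sum_i|H_i|_{P_0}^2\,\mathsf e_i\le|H_j|_{P_0}^2,\qquad\text{and so}\qquad\sigma^2\sum_{i\in\mathcal I}D_i\mathsf e_i\le e^{-2\delta}D_j .$$

Substitution in (A.2) yields

$$(1-e^{-2\delta})D_j\le\Omega\Bigl(1+\max_{i\notin\mathcal I}D_i\Bigr)\Bigl(1+\frac{D_j}{\min_{i\in\mathcal I}D_i}\Bigr).$$

Therefore $\min_{\mathcal I}D_i\le\Omega(1+\max_{\mathcal I^c}D_i)$. Apply this to the $k$ largest of the $D_i$, for $k=d_u,\dots,1$. All $D_i$ are then at most $\Omega$. Taking $\mathcal I=\emptyset$ in (A.2) gives $I\preceq P\preceq\Omega I$.

The minimizing gain $K$ satisfies $\sigma^2|H_i|^2(Kx)_i^2\le|x|_P^2$. Hence $\|K\|\le\Omega$.

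*Step 4: Convex feasibility.* For $Q\succ0$ and a matrix $Y$ with rows $Y_i$, consider

$$Q-(AQ+HY)^\top Q^{-1}(AQ+HY)-\sigma^2\sum_i(H_iY_i)^\top Q^{-1}(H_iY_i)\succ0 .$$

By Schur complements, this is a strict linear matrix inequality with rational coefficients. Every solution gives a mean-square stabilizing gain $YQ^{-1}$.

At $Q=P^{-1}$ and $Y=KQ$, the left side equals $Q^2$. By Step 3, the feasible set therefore contains a ball of radius $1/\Omega$ within distance $\Omega$ of the origin. The ellipsoid method [11] finds a rational feasible point in polynomial time. ∎
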